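\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{bernstein}{Bernstein's inequality}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{A contraction approach to Gaussian mixture learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent samples from a mixture of at most $k$ Gaussians in $\R^d$ with known covariance $\sigma^2I$, unknown weights in $[c/k,1/(ck)]$, and centers at least $2c\sigma\min\{\sqrt d,\sqrt k\}$ apart, where $c\in(0,1)$ is any constant. We give a short proof that the centers and weights can be learned to accuracy $\epsilon$ in time $\poly(k,d,1/\epsilon)$. This contains both parts of the main theorem of Chakraborty and Narayanan. After principal component analysis, the algorithm estimates the value and gradient of the deconvolved mixture at one point near each center, and then repeatedly subtracts the contributions of the other components. This iteration is an explicit contraction, and the parameters are read from its output by a formula. Beyond linear algebra and calculus, the only result we quote is Bernstein's inequality.
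\end{abstract}

\section{Introduction}

Recovering the parameters of a Gaussian mixture from samples is a basic problem of unsupervised learning, and its difficulty depends on how far apart the components are. We study the spherical case, in which the samples are drawn from
\[
\mu=\sum_{j=1}^{k_0}w_j\,N(y_j,\sigma^2I_d).
\]
The learner knows $\sigma$ and an upper bound $k\ge k_0$. It must find $k_0$, the centers $y_j$ and the weights $w_j$. We write $w_{\min}=\min_jw_j$, and $\|\cdot\|$ for the Euclidean norm or the corresponding operator norm.

Regev and Vijayaraghavan \cite{RV} solved this problem in polynomial time at separation $C\sigma\sqrt d$ when $d$ is constant. Chakraborty and Narayanan \cite{CN} used Fourier deconvolution to allow $d$ to grow. Our purpose is to give a simpler proof of their main theorem. We obtain it in the following stronger form.

\begin{maintheorem}
Fix $c\in(0,1)$. Assume that $c/k\le w_j\le 1/(ck)$ for all $j$, and that
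\[
\|y_j-y_l\|\ge 2c\sigma\min\{\sqrt d,\sqrt k\}\qquad(j\ne l).
\]
There is a randomized algorithm that, given $\epsilon,\delta\in(0,1]$, returns with probability at least $1-\delta$ exactly $k_0$ pairs $(\hat y_j,\hat w_j)$ which, after relabelling, satisfy
\[
\|\hat y_j-y_j\|\le\epsilon\sigma,\qquad |\hat w_j-w_j|\le\epsilon w_{\min}.
\]
Its sample size and running time are $\poly(k,d,1/\epsilon,\ln(2/\delta))$, where the polynomial depends only on $c$.
\end{maintheorem}

The theorem of \cite{CN} has the same hypothesis on the weights. With their normalization $\sigma=1$, it asserts that two tasks can be done in time $\poly(k,d)$, for any constant $\tilde C_0>0$.
\begin{enumerate}
\item For uniform weights, any $d$, and separation $2\Delta\min\{\sqrt d,\sqrt k\}$ with $\Delta$ above an absolute constant $C_0$: find the centers to accuracy $k^{-\tilde C_0}$. This follows with $C_0=1$ and $\epsilon=k^{-\tilde C_0}$.
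\item For unknown weights, $k\ge2^d$, and separation $2c\sqrt d$: find the centers to accuracy $d^{-\tilde C_0}$ and the weights to accuracy $cw_{\min}$. This follows with $\epsilon=c\,d^{-\tilde C_0}$.
\end{enumerate}
In both cases we may take $\delta=e^{-k/c}/2$. We work in the usual real-number model: arithmetic, elementary functions and Gaussian draws have unit cost, and diagonalizing a symmetric $d\times d$ matrix costs $\poly(d)$.

\subsection{Earlier works on separated mixtures}

In this subsection $\sigma=1$. Provable algorithms begin with Dasgupta \cite{Das}. Vempala and Wang \cite{VW} introduced the reduction to dimension $k$ by principal component analysis (PCA). Liu and Li \cite{LL} reached separation $(\log k)^{1/2+\gamma}$ for every $\gamma>0$. Diakonikolas and Kane \cite{DK} reached $C\sqrt{\log k}$ when the largest and smallest distances between centers are comparable. These thresholds exceed $c\sqrt d$ in low dimension.

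The accuracy-boosting algorithm of \cite{RV} starts from centers known to accuracy $1/\poly(\min\{d,k\})$. It applies Newton's method to a diagonally dominant system whose entries are Gaussian integrals over regions around these centers. The proof in \cite{CN} quotes that result. To produce the starting points, it uses coarse clustering, PCA, random projections that are later patched together, deconvolution, a lattice search, and the approximately concave optimization algorithm of Belloni, Liang, Narayanan and Rakhlin \cite{BLNR}. A separate Monte Carlo integration gives the weights.

The simplest related argument we know is that of Qiao, Guruganesh, Rawat, Dubey and Zaheer \cite{QGRDZ}, who test whether each sample is close to a center by means of a Fourier statistic. They handle much smaller separations in low dimension. However, their time bound (Theorem 2.1 there) contains the factor $(d/\epsilon)^{O(d)}$, so it gives neither task above when $d$ is of order $\log k$.

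Huang and Kakade \cite{HK} apply a tensor decomposition to random Fourier measurements. For $d\ge2$, their frequencies can be estimated from polynomially many samples when the separation is of order $\sqrt{d+\log k}$. This leaves out the case $d=o(\log k)$ of the theorem. Recent Fourier methods address other regimes: closely spaced centers, with spectral bounds exponentially small in $k$ \cite{LZ,GN}, and non-Gaussian components whose characteristic functions decay slowly \cite{KKLZ}.

\begin{table}[ht]
\centering
\caption{Comparison with the closest works}
\medskip
\begin{tabular}{lll}
\hline\hline
Reference & Separation and regime & Source of the final accuracy\\
\hline
\cite{RV} & $C\sqrt d$, \ $d=O(1)$ & Newton's method\\
\cite{HK} & $C\sqrt{d+\log k}$, \ bounded centers & tensor decomposition\\
\cite{QGRDZ} & below $\sqrt d$, \ low dimension & search of size $(d/\epsilon)^{O(d)}$\\
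\cite{CN} & $C\min\{\sqrt d,\sqrt k\}$; \ $c\sqrt d$ if $k\ge2^d$ & \cite{BLNR}, then \cite{RV}\\
This paper & $c\min\{\sqrt d,\sqrt k\}$, \ all $d,k$ & explicit contraction\\
\hline
\end{tabular}
\end{table}

\subsection{Our contributions}

The contribution is the proof, which rests on two observations.
\begin{enumerate}
\item If each component is described by its value and gradient at a nearby point, then subtracting the other components is a contraction on a whole product of convex cones. The nearby points need only be within one tenth of the separation from the centers. This one fact replaces the optimization routine, the Newton iteration and the estimation of weights.
\item A single choice of scale makes deconvolution cost polynomially much in every dimension. Together with candidates formed by averaging samples, it removes the random projections, the lattice search and the distinction between the two tasks.
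\end{enumerate}

The other ideas are borrowed, although we prove what we use. Truncated deconvolution followed by thresholding is from \cite{CN}. Gaussian random frequencies appear in \cite{RR,HK,QGRDZ}, and our testing and grouping of candidates follows \cite{QGRDZ}. Averaging a constant number of samples to approximate a center is due to Inaba, Katoh and Imai \cite{IKI}. Solving a diagonally dominant system of local statistics, with a packing bound for the off-diagonal terms, is the strategy of \cite{RV}. Our iteration is a nonlinear Jacobi method for such a system. Our formula for a center is the mean-shift step of Fukunaga and Hostetler \cite{FH}.

\subsection{Organization of the paper}

Section~\ref{outline} explains the idea. Section~\ref{prep} reduces the dimension and fixes the scale. Section~\ref{analysis} finds a point near each center, and Section~\ref{estimate} computes the parameters. Sections~\ref{discuss} and~\ref{conclusion} contain comments. The proofs are in the appendices.

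\section{Outline of techniques}\label{outline}

A single bump $g(x)=we^{-\|y-x\|^2/2}$ is determined by its value $a=g(x)$ and gradient $b=\nabla g(x)$ at any one point $x$:
\begin{equation}\label{readout}
y=x+b/a,\qquad w=a\,e^{\|b/a\|^2/2}.
\end{equation}
Fourier deconvolution lets us estimate the value and gradient of the sum of bumps
\[
F(x)=\sum_jw_je^{-\|y_j-x\|^2/2}.
\]
We scale the data so that these bumps are far apart. Then $F$ is large only near the centers, and thresholding yields one point $x_j$, called an \emph{anchor}, near each $y_j$.

The measurement at $x_j$ comes from the $j$th bump, plus a small leakage from the others. We compute the leakage predicted by our current estimates, subtract it, and repeat. An error in the $l$th estimate is damped by $e^{-\|x_j-x_l\|^2/4}$ when it reaches $x_j$. These factors sum to less than $1/2$, so each round halves the error until it reaches the level of the sampling noise. Finally we apply \eqref{readout}.

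\section{Preprocessing \& Reduction}\label{prep}

We need the following form of PCA, which assumes no bound on the centers. It is proved in Appendix~\ref{p:pca}.

\begin{lemma}\label{pca}
Let $d>k$ and $\beta,\delta\in(0,1]$. In time $\poly(k,d,1/\beta,\ln(2/\delta))$ one can find a $k$-dimensional subspace that, with probability at least $1-\delta$, is within distance $\beta\sigma$ of every center.
\end{lemma}

If $d>k$, apply the lemma with $\beta=c\epsilon/2$ and project all later samples onto the subspace. They come from a spherical mixture in dimension $k$ with the same weights and the same $\sigma$. Each center moves by at most $c\epsilon\sigma/2$, so the separation is still at least $c\sigma\sqrt k$. After halving $\epsilon$ and $\delta$, it therefore suffices to prove the theorem under the separation hypothesis $\|y_j-y_l\|\ge c\sigma\sqrt d$. When $d\le k$, this hypothesis holds from the start.

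Now put
\[
r=10\sqrt{\min\{d,\ln k\}+\ln(3/c)}\ \ge\ 10,
\]
and multiply all samples by $10r/(c\sigma\sqrt d)$. The conclusion of the theorem is invariant under scaling, so from now on we assume
\begin{equation}\label{scale}
\|y_j-y_l\|\ge10r\quad(j\neq l),\qquad \sigma=\frac{10r}{c\sqrt d}.
\end{equation}
Implied constants depend only on $c$. Since $r^2$ is both $O(\ln 2k)$ and $O(d)$, we have
\begin{equation}\label{sizes}
e^{r^2}\le\poly(k),\qquad \sigma^2d=O(\ln 2k),\qquad 1/d\le\sigma=O(1).
\end{equation}

\section{Analysis of the rescaled mixture}\label{analysis}

One packing estimate serves both to locate the centers and to refine them. Its proof is in Appendix~\ref{p:pack}.

\begin{lemma}\label{pack}
Let $Z\subset\R^d$ consist of at most $k$ points, at distance at least $r$ from each other and from a point $x$. Then
\[
\sum_{z\in Z}e^{-\|z-x\|^2/4}\le e^{-r^2/5}.
\]
\end{lemma}

\subsection{Deconvolution}

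Define $\phi,\Phi:\R^d\to\R\times\R^d$ by
\[
\phi(p)=e^{-\|p\|^2/2}(1,p),\qquad
\Phi(x)=\sum_jw_j\phi(y_j-x)=\bigl(F(x),\nabla F(x)\bigr).
\]
The next proposition, proved in Appendix~\ref{p:oracle}, estimates $\Phi(x)$ by an empirical average.

\begin{proposition}\label{oracle}
Given $x\in\R^d$ and $\eta,\delta\in(0,1]$, one can compute in time $\poly(k,d,1/\eta,\ln(2/\delta))$ a vector $\widehat\Phi(x)$ such that $\|\widehat\Phi(x)-\Phi(x)\|\le\eta$ with probability at least $1-\delta$.
\end{proposition}

\subsection{Finding the anchors}

Fix the parameters
\[
t=\Bigl\lceil\frac{800}{c^2}\Bigr\rceil,\qquad
N=\Bigl\lceil2\Bigl(\frac kc\Bigr)^t\ln\frac{2k}\delta\Bigr\rceil,\qquad
\tau=\frac c{2k}e^{-r^2/8},\qquad
\eta=\frac{c\epsilon}{kd}e^{-r^2}.
\]

\begin{algorithm}[H]
\caption{FindAnchors}\label{alg:anchors}
\begin{enumerate}
\item Form $N$ candidates, each the average of $t$ fresh samples.
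\item At each candidate $x$, compute $\widehat\Phi(x)$ from fresh samples, with accuracy $\eta$ and failure probability $\delta/(2N)$. Accept $x$ if the first coordinate of $\widehat\Phi(x)$ is at least $\tau$.
\item Scan the accepted candidates, keeping each one that is at distance at least $2r$ from all those already kept. Return the kept points $x_j$ and the vectors $\widehat\Phi(x_j)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{anchors}
With probability at least $1-\delta$, Algorithm~\ref{alg:anchors} returns exactly $k_0$ points which, after relabelling, satisfy $\|x_j-y_j\|<r$ and $\|\widehat\Phi(x_j)-\Phi(x_j)\|\le\eta$.
\end{proposition}

The proof is in Appendix~\ref{p:anchors}. The rest of the algorithm is deterministic.

\section{Estimating Centers and Weights}\label{estimate}

Our unknowns are the vectors $u_j^*=w_j\phi(y_j-x_j)$. When $\|x_j-y_j\|<r$, they lie in the closed convex cone
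\[
K=\{(a,b)\in\R\times\R^d:\ \|b\|\le ra\}.
\]
For $v\in\R^d$, define $T_v:K\to\R\times\R^d$ by $T_v(0)=0$ and
\[
T_v(a,b)=e^{\,v\cdot b/a-\|v\|^2/2}\,(a,\ b-av)\qquad(a>0).
\]
Expanding $\|p-v\|^2$ shows that $T_v(w\phi(p))=w\phi(p-v)$. Thus $T_v$ takes the value and gradient of a bump at $x$ to its value and gradient at $x+v$. In particular,
\begin{equation}\label{system}
u_j^*=\Phi(x_j)-\sum_{l\ne j}T_{x_j-x_l}(u_l^*).
\end{equation}
The following lemma, proved in Appendix~\ref{p:lip}, allows us to solve \eqref{system} by iteration.

\begin{lemma}\label{lip}
If $\|v\|\ge8r$, then $T_v$ is $e^{-\|v\|^2/4}$-Lipschitz on $K$.
\end{lemma}

Let $\Pi$ be the nearest-point projection onto $K$. It fixes $K$, and it is $1$-Lipschitz because $K$ is convex. It sends a point $(a,b)\notin K$ to
\[
\frac{\max\{0,a+r\|b\|\}}{1+r^2}\Bigl(1,\frac{rb}{\|b\|}\Bigr),
\]
which is read as $0$ if $b=0$.

\begin{algorithm}[H]
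\caption{Subtract}\label{alg:subtract}
\begin{enumerate}
\item Set $u_j=0$ for every anchor $x_j$.
\item Repeat $\lceil\log_2(1/\eta)\rceil$ times, simultaneously for all $j$:
\[
u_j\ \leftarrow\ \Pi\Bigl(\widehat\Phi(x_j)-\sum_{l\ne j}T_{x_j-x_l}(u_l)\Bigr).
\]
\item Write $u_j=(\hat a_j,\hat b_j)$. Report failure if some $\hat a_j=0$. Otherwise return
\[
\hat y_j=x_j+\hat b_j/\hat a_j,\qquad \hat w_j=\hat a_j\,e^{\|\hat b_j/\hat a_j\|^2/2}.
\]
\end{enumerate}
\end{algorithm}

Appendix~\ref{p:main} shows that this output satisfies the Main Theorem.

\section{Discussions}\label{discuss}

The comments in this section are not used in the proof.

\subsection{Why not deconvolve further instead of iterating?}

Take $d=1$, $\sigma=1$ and constant separation. To reduce the leakage to $\epsilon$, one would need bumps of width about $1/\sqrt{\ln(1/\epsilon)}$, and hence frequencies up to about $\ln(1/\epsilon)$. At those frequencies deconvolution amplifies the noise by $\exp(\Theta(\ln^2(1/\epsilon)))$, which is superpolynomial. The iteration lets us choose the width independently of $\epsilon$.

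\subsection{Why is no random projection needed?}

Up to accuracy terms, deconvolution costs $e^{O(\sigma^2d)}$. By \eqref{sizes} this is polynomial in $k$ in every dimension. For $d$ much larger than $\ln k$ we have $\sigma<1$, so $F$ is in fact smoother than the mixture. The search is also insensitive to $d$: an average of $t$ samples from one component is about $\sigma\sqrt{d/t}$ from its center, which is a small fraction of the separation for a constant $t$.

\section{Conclusion and open problems}\label{conclusion}

Both parts of the theorem of \cite{CN} follow from PCA, a Fourier average, a threshold and a contraction. We have not optimized the constants, and the degree of the polynomial is large. The lower bound of \cite{RV} at separation $o(\sqrt{\log k})$ shows that the constant $c$ cannot in general be replaced by $o(1)$. It would be interesting to find an equally short proof at separation $C\sqrt{\log k}$ in high dimension, or for unequal and unknown variances.

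\appendix

\section{Technical Background}

We quote one concentration bound; see \cite[Corollary 2.8.3 and Exercise 2.7.10]{Ver}.

\begin{bernstein}
There is an absolute constant $C$ with the following property. Let $B,\theta>0$ and $\delta\in(0,1]$, and let $U$ be a real random variable with $\E e^{|U|/B}\le2$. If $n\ge C(1+B/\theta)^2\ln(2/\delta)$, then the average of $n$ independent copies of $U$ is within $\theta$ of $\E U$ with probability at least $1-\delta$.
\end{bernstein}

The hypothesis on $U$ holds in particular when $|U|\le B/2$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{pca}}\label{p:pca}

Scale so that $\sigma=1$, and put $\theta=c\beta^2/(4k)\le1/4$. For $X\sim\mu$, let
\[
M=\E XX^{\top}=I+\sum_jw_jy_jy_j^{\top}.
\]
Let $\widehat M$ be the empirical average of $XX^\top$. We return the span $S$ of its top $k$ eigenvectors.

Since $M\succeq w_jy_jy_j^\top$, we have $\|M^{-1/2}y_j\|^2\le1/w_j\le k/c$. Also $M\succeq I$. Hence each coordinate $V_i$ of $V=M^{-1/2}X$ is the sum of a variable bounded by $\sqrt{k/c}$ and a centered Gaussian $G_i$ of variance at most $1$. Thus $|V_iV_{i'}|\le2k/c+G_i^2+G_{i'}^2$. With $B=8k/c$, Cauchy--Schwarz gives $\E e^{|V_iV_{i'}|/B}\le e^{1/4}\sqrt2<2$.

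Apply Bernstein's inequality to each entry of $VV^\top$, with accuracy $\theta/d$ and failure probability $\delta/d^2$. With polynomially many samples we get $\|M^{-1/2}\widehat MM^{-1/2}-I\|\le\theta$ with probability at least $1-\delta$, that is,
\[
(1-\theta)M\preceq\widehat M\preceq(1+\theta)M.
\]
The $(k+1)$st largest eigenvalue of $M$ is $1$, so that of $\widehat M$ is at most $1+\theta$. For every unit vector $v\perp S$ and every $j$, it follows that
\[
1+w_j(v\cdot y_j)^2\le v^\top Mv\le\frac{1+\theta}{1-\theta}\le1+4\theta\le1+w_j\beta^2 .
\]
So $y_j$ is within $\beta$ of $S$. \qed

\subsection{Proof of Lemma~\ref{pack}}\label{p:pack}

For $n\ge1$, consider the points $z\in Z$ with $nr\le\|z-x\|<(n+1)r$. The open balls of radius $r/2$ around them are disjoint and lie in the ball of radius $(n+3/2)r$ around $x$. Comparing volumes, the number of these points is at most
\[
\min\{(2n+3)^d,k\}\le5^{\,n\min\{d,\ln k\}}\le e^{nr^2/50}.
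\]
Each contributes at most $e^{-nr^2/4}$. Since $r\ge10$, the sum is at most
\[
\sum_{n\ge1}e^{-0.23\,nr^2}\le2e^{-0.23\,r^2}\le e^{-r^2/5}.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{oracle}}\label{p:oracle}

Let $\xi\sim N(0,I_d)$ and $X\sim\mu$ be independent, and put
\[
\psi_\xi(p)=\bigl(\cos(\xi\cdot p),\ \xi\sin(\xi\cdot p)\bigr).
\]
Then $\|\psi_\xi(p)\|\le\max\{1,\|\xi\|\}$. The identity $\E\cos(\xi\cdot p)=e^{-\|p\|^2/2}$ and its gradient in $p$ give $\E\psi_\xi(p)=\phi(p)$. Let $R^2=4d+8\ln(4/\eta)$. We take $\widehat\Phi(x)$ to be an average of independent copies of
\[
W=\mathbf 1_{\{\|\xi\|\le R\}}\;e^{\sigma^2\|\xi\|^2/2}\;\psi_\xi(X-x).
\]

For fixed $\xi$ we have $\E_Xe^{i\xi\cdot(X-x)}=e^{-\sigma^2\|\xi\|^2/2}\sum_jw_je^{i\xi\cdot(y_j-x)}$. Therefore
\[
\E[W\mid\xi]=\mathbf 1_{\{\|\xi\|\le R\}}\sum_jw_j\psi_\xi(y_j-x).
\]
Without the indicator, the right side would have mean $\Phi(x)$. For $s>R$ we have $s\le2e^{s^2/8}\le2e^{s^2/4-R^2/8}$. Since $\E e^{\|\xi\|^2/4}=2^{d/2}$, this gives
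\[
\|\E W-\Phi(x)\|\le\E\bigl[\|\xi\|\mathbf 1_{\{\|\xi\|>R\}}\bigr]\le2\cdot2^{d/2}e^{-R^2/8}\le\eta/2.
\]

By \eqref{sizes}, $\sigma^2R^2=O(\ln(2k/\eta))$. Hence $\|W\|\le Re^{\sigma^2R^2/2}\le\poly(k,d,1/\eta)$. To finish, apply Bernstein's inequality to each of the $d+1$ coordinates of $W$, with accuracy $\eta/(2\sqrt{d+1})$ and failure probability $\delta/(d+1)$. \qed

\subsection{Proof of Proposition~\ref{anchors}}\label{p:anchors}

Fix $j$. With probability at least $(c/k)^t$, all the samples forming a given candidate come from component $j$. Conditionally on this, the mean squared distance from the candidate to $y_j$ is $\sigma^2d/t\le r^2/8$. By Markov's inequality, the distance is then at most $r/2$ with probability at least $1/2$. So every center has a candidate within $r/2$, except with probability at most $k\exp(-N(c/k)^t/2)\le\delta/2$. All $N$ estimates of $\Phi$ are $\eta$-accurate, except with probability at most $\delta/2$. Assume that neither exception occurs.

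If $x$ is within $r/2$ of a center, then $F(x)\ge(c/k)e^{-r^2/8}=2\tau$. If $x$ is at distance at least $r$ from all centers, then Lemma~\ref{pack} and $r^2\ge100\ln(3/c)$ give
\[
F(x)\le\frac{e^{-r^2/5}}{ck}=\frac{2\tau}{c^2}\,e^{-3r^2/40}\le\frac\tau2 .
\]
Since $\eta<\tau/2$, every center has an accepted candidate within $r/2$, and every accepted candidate is at distance less than $r$ from some center. Two accepted candidates near the same center are less than $2r$ apart. Two near different centers are more than $8r$ apart, by \eqref{scale}. Hence the scan keeps exactly one candidate for each center. \qed

\subsection{Proof of Lemma~\ref{lip}}\label{p:lip}

Put $s=\|v\|$. For $u=(a,b)$ with $a>0$, let $h(u)=v\cdot b/a$ and $Au=(a,b-av)$. The map $A$ is linear, with $\|A\|\le1+s$. We have $T_v(u)=e^{h(u)-s^2/2}Au$, whose derivative is
\[
DT_v(u)=e^{h(u)-s^2/2}A\bigl(I+u\,\nabla h(u)^\top\bigr),\qquad \nabla h(u)=\frac1a\bigl(-h(u),\,v\bigr).
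\]
On $K\setminus\{0\}$ we have $|h(u)|\le rs$, $\|u\|\le a\sqrt{1+r^2}$ and $\|\nabla h(u)\|\le s\sqrt{1+r^2}/a$. Since $s\ge8r\ge80$,
\[
\|DT_v(u)\|\le e^{rs-s^2/2}(1+s)\bigl(1+(1+r^2)s\bigr)\le s^4e^{-3s^2/8}\le e^{-s^2/4}.
\]
The set $K\setminus\{0\}$ is convex, so the Lipschitz bound holds there. It extends to $0$ by continuity, because $h$ is bounded on $K\setminus\{0\}$. \qed

\section{Analysis of Algorithm~\ref{alg:subtract}}\label{p:main}

\begin{proof}[Proof of the Main Theorem]
After the reduction of Section~\ref{prep}, run Algorithms~\ref{alg:anchors} and~\ref{alg:subtract}. The number $t$ is constant, and $1/\eta\le\poly(k,d,1/\epsilon)$ by \eqref{sizes}. Together with Proposition~\ref{oracle}, this gives the stated bounds on samples and time. It remains to prove accuracy, assuming the conclusion of Proposition~\ref{anchors}.

Let $E_n=\max_j\|u_j-u_j^*\|$ after $n$ rounds. Then $E_0\le1$, since $\|\phi(p)\|^2=(1+\|p\|^2)e^{-\|p\|^2}\le1$. The anchors are at least $8r$ apart, and $\Pi$ is $1$-Lipschitz and fixes each $u_j^*$. Comparing the update with \eqref{system}, and applying Lemma~\ref{lip} and then Lemma~\ref{pack}, we obtain
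\[
E_{n+1}\le\eta+E_n\max_j\sum_{l\ne j}e^{-\|x_j-x_l\|^2/4}\le\eta+\tfrac12E_n .
\]
Thus $E_n\le2\eta+2^{-n}$, which is at most $3\eta$ after the last round.

Fix $j$, and write $u_j^*=(a,b)$ and $u_j=(\hat a,\hat b)$. We have $a\ge(c/k)e^{-r^2/2}>3\eta$, so $\hat a>0$. Both $p=b/a=y_j-x_j$ and $\hat p=\hat b/\hat a$ have norm at most $r$. The identity
\[
a(\hat p-p)=(a-\hat a)\hat p+(\hat b-b)
\]
gives $a\|\hat p-p\|\le6r\eta$. Since $r\ge10$ and $\sigma\ge1/d$,
\[
\|\hat y_j-y_j\|=\|\hat p-p\|\le6re^{-r^2/2}\,\frac\epsilon d\le\epsilon\sigma .
\]
Finally, $w_j=ae^{\|p\|^2/2}$, and the function $q\mapsto e^{\|q\|^2/2}$ is $re^{r^2/2}$-Lipschitz on the ball $\|q\|\le r$. Therefore
\[
|\hat w_j-w_j|\le e^{r^2/2}\bigl(|\hat a-a|+ra\|\hat p-p\|\bigr)\le9r^2e^{r^2/2}\eta\le\frac{c\epsilon}k\le\epsilon w_{\min}.\qedhere
\]
\end{proof}

\end{document}
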